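# Exact comparisons of monitoring structures for patient players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Obara show that, under full dimensionality, the limit set of perfect public equilibrium (PPE) payoffs of a stochastic game expands when monitoring improves in the weighted garbling order. We give conditions that are necessary as well as sufficient, where expansion is required in every finite game built on the two monitoring structures, including games with additional unmonitored decisions. Under full dimensionality, a strictly weaker condition, *incentive garbling*, is sufficient. It is also necessary if every state is recurrent under fully mixed play. When transitions are action-independent, neither full dimensionality nor irreducibility is needed. The PPE payoff set then converges at every initial state, and it expands in every game if and only if an intermediate condition, *local weighted garbling*, holds at every recurrent state. With action-dependent transitions, full dimensionality cannot be dropped, even in an irreducible game.

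**Keywords:** Comparison of experiments, imperfect monitoring, perfect public equilibrium, stochastic games, weighted garbling

**JEL Classification Numbers:** C72, C73

## 1 Introduction

This paper asks when one public monitoring structure is better than another for patient players, whatever game they play. Kim and Obara (2025), henceforth KO, provide a sufficient condition. Suppose the distribution of the next state and signal under $\Pi$ can be obtained from that under $\Pi'$ by reweighting outcomes and adding noise, in a way that does not depend on actions. Then, under full dimensionality, the limit PPE payoff set is larger under $\Pi'$. Their theorem leaves open how much of this *weighted garbling* condition is needed, and what happens without full dimensionality.

An example suggests that much less is needed. A firm consists of several teams, each generating an independent performance signal. It can publish all the signals every period, or publish the signal of one randomly drawn team. The first policy is strictly more informative in the weighted garbling order as soon as two of the signals depend on actions. Yet we show that, under full dimensionality, the two policies yield the same limit payoffs. Weighted garbling compares information about entire action profiles, while equilibrium only requires information about unilateral deviations.

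Our first main result (Theorem 2) identifies the information that matters. We call $\Pi$ an *incentive garbling* of $\Pi'$ if two requirements hold at every mixed action profile. The first concerns detection: with the opponents' play held fixed, the information about each player's action under $\Pi$ is a weighted garbling of that under $\Pi'$. The second concerns attribution: if two players' deviations move the outcome distribution in parallel directions under $\Pi'$, they do so under $\Pi$, with the same factor of proportionality. We show that KO's conclusion holds under incentive garbling, with their other assumptions unchanged. Conversely, if incentive garbling fails at a state that is recurrent under fully mixed play, the conclusion fails in some full-dimensional game.

Our second main result (Theorem 3) removes the regularity assumptions when the state evolves independently of actions. This case includes repeated games and games with exogenous demand shocks. The PPE payoff set then has a limit at every initial state, without full dimensionality, irreducibility or public randomization. The limit expands in every game exactly when $\Pi$ is a *local weighted garbling* of $\Pi'$ at every recurrent state. This condition lies strictly between weighted garbling and incentive garbling.

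The restriction on transitions in the second result matters. Proposition 2 gives an irreducible game with action-dependent transitions in which the limit set has empty interior, and an improvement in the weighted garbling order makes it strictly smaller.

The necessity statements depend on what "every game" means. As in Blackwell's theorem, we fix the information and let the decision problem vary. We fix the players, the transition law and the actions that are monitored. A game may give the players further decisions that affect neither the signal nor the state. Such games belong to KO's model, and our converses use them. Our sufficiency results hold with or without such decisions.

**Related Literature**

Kandori (1992) proves that PPE payoffs of repeated games are monotone in the order of Blackwell (1953) at a fixed discount factor. Kim (2019) studies the same question for stochastic games. KO is the closest paper to ours. We borrow their decomposition of payments, and our sufficiency argument is related to the comparison of dual programs in their Section 6. Their $P$-weighted garbling, designed for pure strongly symmetric equilibria, is a precursor of local weighted garbling. The abstract of an earlier version of KO announces another weaker sufficient condition, whose statement we have not seen. It does not announce a converse.

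We rely on the limit characterization of Hörner, Sugaya, Takahashi and Vieille (2011), henceforth HSTV, which extends Fudenberg and Levine (1994). Signed combinations of actions, and the invariant distributions they induce, come from the dual characterization of Hörner, Takahashi and Vieille (2014). Our attribution requirement is a comparative version of pairwise identifiability (Fudenberg, Levine and Maskin, 1994; see also Rahman and Obara, 2010). Fudenberg, Levine and Takahashi (2007) treat repeated games without full dimensionality by working in a subspace. Our convergence proof combines that idea with HSTV's blocks. In general stochastic games, the limit need not exist (Renault and Ziliotto, 2020).

Exact comparisons are known in other settings. Kim and Obara (2026) characterize weighted garbling through single-agent decision problems. Xia (2026) characterizes the same order, as the conic span order, through moral hazard with limited liability. Whitmeyer and Zhao (2026) characterize better monitoring of a team that is paid from a bounded pool. Their payment replacement theorem is a bounded counterpart of our Lemma 2. For repeated games at all discount factors, they report that versions of their order are necessary but not sufficient, or sufficient but not necessary, depending on the equilibrium concept.

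Section 2 presents the model and Section 3 the orders. Section 4 treats the full-dimensional case, and Section 5 drops full dimensionality. Section 6 concludes. The remaining proofs are in the Appendix.

## 2 Model

Fix players $I=\{1,\dots,N\}$ with $N\ge2$, a finite state space $S$, and finite sets $A_i$ of *monitored actions*, with $A=\prod_iA_i$. Fix also a transition law $q(\cdot|s,a)\in\Delta(S)$. A state is *recurrent* if it is recurrent in the Markov chain induced when all players mix uniformly. If $R$ is a recurrent class of this chain, then $q(R|s,a)=1$ for all $s\in R$ and $a\in A$. We call $q$ *irreducible* if every pure Markov profile induces an irreducible chain. In that case every state is recurrent.

A *monitoring structure* $\Pi=(Y,f)$ has a finite signal set $Y$ and distributions $f(\cdot|t,s,a)\in\Delta(Y)$, where $t$ is the next state. The public *outcome* is $\omega=(t,y)\in\Omega=S\times Y$. Its distribution is the row vector $p_s(a)$ with entries
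$$p_s(t,y|a)=q(t|s,a)f(y|t,s,a).$$
Primes denote the corresponding objects for $\Pi'$.

Mixed profiles are always independent across players. We extend $p_s$ multilinearly, so $p_s(\nu_i,\alpha_{-i})$ is defined for every $\nu_i\in\mathbb R^{A_i}$. Its entries sum to $\sum_{a_i}\nu_i(a_i)$, which we call the *mass* of $\nu_i$.

A *game* consists of nonempty finite sets $B_i$ of *side decisions* and payoffs $u_i(a,b,s)$. Each period, player $i$ sees the state and privately chooses $(a_i,b_i)$. The outcome is then drawn from $p_s(a)$ and publicly observed. Side decisions affect payoffs only. With singletons $B_i$, this is KO's model with action sets $A_i$. In general it is their model with action sets $A_i\times B_i$.

Players maximize average discounted payoffs with a common discount factor $\delta\in[0,1)$. A PPE is a profile of public strategies that is a Nash equilibrium after every public history. The set $E^\delta(s;\Pi)$ of PPE payoffs from initial state $s$ is nonempty and compact. There is no public randomization. Limits of sets are in the Hausdorff metric.

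Let $\sigma\in\prod_i\Delta(A_i\times B_i)$ have marginal $\alpha$ on monitored actions, and let $x:\Omega\to\mathbb R^N$ be a payment scheme. We say that $(\sigma,x)$ *enforces* $v\in\mathbb R^N$ at $s$ if
$$v_i\ \ge\ u_i\big((a_i,b_i),\sigma_{-i},s\big)+p_s(a_i,\alpha_{-i})\cdot x_i\qquad\text{for all }i,\ a_i,\ b_i,\tag{1}$$
with equality on the support of $\sigma_i$.

## 3 Comparison of Monitoring Structures

### 3.1 Three Orders

A finite family of distributions $(P_\theta)$ is a *weighted garbling* of a family $(P'_\theta)$ if there is a nonnegative matrix $\Phi$ with $P_\theta=P'_\theta\Phi$ for all $\theta$. The row sums of $\Phi$ are KO's weights, and its normalized rows are their garbling. Thus $\Pi$ is a weighted garbling of $\Pi'$ at $s$ when $(p_s(a))_{a\in A}$ is a weighted garbling of $(p'_s(a))_{a\in A}$.

We use the following dual form of the cone inclusion in Kim and Obara (2026) and Xia (2026).

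**Lemma 1.** *$(P_\theta)$ is a weighted garbling of $(P'_\theta)$ if and only if, for all real coefficients $(c_\theta)$,*
$$\textstyle\sum_\theta c_\theta P'_\theta\ge0\quad\Longrightarrow\quad\sum_\theta c_\theta P_\theta\ge0 .$$
*It suffices to check coefficients that sum to one.*

*Proof.* Weighted garbling says that each column of the matrix $P$ lies in the cone generated by the columns of $P'$. The first claim is therefore Farkas' lemma. If the implication fails for $c$, then $\sum_\theta c_\theta\ge0$. It still fails after we raise one coefficient slightly and rescale. ∎

**Definition 1 (Local Weighted Garbling).** $\Pi$ is a *local weighted garbling* of $\Pi'$ at $s$ if, for every mixed profile $\alpha$ and all $\beta_i\in\Delta(A_i)$, $i\in I$, the family
$$\big(p_s(\alpha),\ p_s(\beta_1,\alpha_{-1}),\ \dots,\ p_s(\beta_N,\alpha_{-N})\big)$$
is a weighted garbling of the corresponding family for $p'_s$.

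**Definition 2 (Incentive Garbling).** $\Pi$ is an *incentive garbling* of $\Pi'$ at $s$ if the following hold for every mixed profile $\alpha$.

- **(D)** For each $i$, the family $(p_s(a_i,\alpha_{-i}))_{a_i\in A_i}$ is a weighted garbling of $(p'_s(a_i,\alpha_{-i}))_{a_i\in A_i}$.
- **(A)** For all $i\ne j$, $\beta_i\in\Delta(A_i)$, $\beta_j\in\Delta(A_j)$ and $c\in\mathbb R$, if
$$p'_s(\beta_i,\alpha_{-i})-p'_s(\alpha)=c\,\big[p'_s(\beta_j,\alpha_{-j})-p'_s(\alpha)\big],$$
then the same equation holds for $p_s$.

Incentive garbling never involves the deviations of more than two players at once. Likelihood ratios enter only through (D), one player at a time.

**Proposition 1.** *At any state, weighted garbling implies local weighted garbling, which implies incentive garbling. Neither converse holds in general.*

*Proof.* For the first implication, use the same $\Phi$ for every family.

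For the second, (A) holds because multiplication by $\Phi$ preserves linear relations. To obtain (D), take $\alpha_i$ uniform. Every $\nu_i\in\mathbb R^{A_i}$ is then a linear combination of $\alpha_i$ and one mixed action $\beta_i$. So $p'_s(\nu_i,\alpha_{-i})\ge0$ implies $p_s(\nu_i,\alpha_{-i})\ge0$, and Lemma 1 gives (D).

The examples below show that the converses fail. ∎

### 3.2 Examples

Both examples have a single state, which we omit from the notation.

**Example 1 (Auditing one team).** The players are partitioned into at least two teams. Team $l$ generates a signal with distribution $f_l(a^l)$, where $a^l$ lists its members' actions. The signals are independent given $a$. Under $\Pi$, all of them are observed. Under $\Pi'$, one team is drawn uniformly, and its name and signal are observed.

Each structure is an incentive garbling of the other. Let $i$ belong to team $l$. Under either structure, $\nu_i$ induces a nonnegative vector if and only if $f_l(\nu_i,\alpha^l_{-i})\ge0$. This gives (D) in both directions.

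Next, let $d_i$ be the change that $\beta_i$ causes in the signal distribution of $i$'s team. Under either structure, the equation in (A) is equivalent to $d_i=cd_j$ if $i$ and $j$ are teammates, and to $d_i=0$ and $cd_j=0$ if they are not. (Under $\Pi$, take marginals.) This gives (A) in both directions.

However, $\Pi$ is not a weighted garbling of $\Pi'$ if the signals of two teams, say 1 and 2, depend on actions. Otherwise $f_1(y_1|a^1)f_2(y_2|a^2)$ would be additively separable in $a^1$ and $a^2$, which is impossible when both factors are nonconstant.

Local weighted garbling can fail too. Take two one-player teams whose signals reveal actions in $\{0,1\}$. Then $p'(1,0)+p'(0,1)-p'(0,0)\ge0$, while the same combination for $p$ has a negative entry.

**Example 2 (Weak but interacting signals).** Under $\Pi'$, one player is drawn uniformly, and her name and action are observed. Let $\Pi$ be any structure such that
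$$(N-1)\max_a p(y|a)\le N\min_a p(y|a)\qquad\text{for all }y.\tag{2}$$
A combination of the family in Definition 1 with coefficients summing to one has the form
$$\textstyle\sum_i p(\nu_i,\alpha_{-i})-(N-1)p(\alpha),\qquad \nu_i=\alpha_i+c_i(\beta_i-\alpha_i).$$
For $p'$, the entry of this vector at signal $(i,a_i)$ is $\nu_i(a_i)/N$. If the vector is nonnegative, every $\nu_i$ is therefore a mixed action, and (2) makes the vector for $p$ nonnegative. So $\Pi$ is a local weighted garbling of $\Pi'$.

Suppose that $|Y|\ge2$ and at least two players have two or more actions. The structures satisfying (2) then form a set with nonempty interior. The weighted garblings of $\Pi'$ are additively separable in actions, so they form a set of measure zero.

## 4 Incentive Garbling and the Limit PPE Payoff Set

### 4.1 The HSTV Characterization

For $\lambda\in\mathbb R^N\setminus\{0\}$, let $k(\lambda;\Pi)$ be the supremum of $\lambda\cdot v$ over all $v$ and $(\sigma_s,x_s)_{s\in S}$ such that $(\sigma_s,x_s)$ enforces $v$ at every $s$ and
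$$\sum_{s\in U}\max_{y\in Y}\lambda\cdot x_s(\xi(s),y)\le0\quad\text{for every }U\subseteq S\text{ and every permutation }\xi\text{ of }U.\tag{3}$$
Let $\mathcal H(\Pi)=\bigcap_\lambda\{v:\lambda\cdot v\le k(\lambda;\Pi)\}$. We call a game *full-dimensional under* $\Pi$ if $\dim\mathcal H(\Pi)=N$.

**Assumption 1.** For all states $s$ and $s'$, the Hausdorff distance between $E^\delta(s;\Pi)$ and $E^\delta(s';\Pi)$ tends to zero as $\delta\to1$.

This assumption holds when $q$ is irreducible (HSTV).

**Theorem 1 (HSTV).** *If the game is full-dimensional under $\Pi$, then $\lim_{\delta\to1}\bigcap_sE^\delta(s;\Pi)=\mathcal H(\Pi)$. If Assumption 1 also holds, then $\lim_{\delta\to1}E^\delta(s;\Pi)=\mathcal H(\Pi)$ for every $s$.*

### 4.2 Main Result

**Theorem 2.**

*(i) Suppose that $\Pi$ is an incentive garbling of $\Pi'$ at every state. Then $\mathcal H(\Pi)\subseteq\mathcal H(\Pi')$ in every game. In every game that is full-dimensional under $\Pi$,*
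$$\lim_{\delta\to1}\bigcap_sE^\delta(s;\Pi)\ \subseteq\ \lim_{\delta\to1}\bigcap_sE^\delta(s;\Pi').\tag{4}$$
*If Assumption 1 also holds for both structures, then $\lim_{\delta\to1} E^\delta(s;\Pi)\subseteq\lim_{\delta\to1} E^\delta(s';\Pi')$ for all $s,s'$.*

*(ii) Suppose that $\Pi$ is not an incentive garbling of $\Pi'$ at some recurrent state. Then (4) fails in some game that is full-dimensional under both structures.*

*In particular, if every state is recurrent, then (4) holds in every game that is full-dimensional under $\Pi$ if and only if $\Pi$ is an incentive garbling of $\Pi'$ at every state.*

KO's main theorem is part (i) with weighted garbling in place of incentive garbling. By Proposition 1, their hypothesis is strictly stronger.

For instance, the two policies in Example 1 yield the same set $\mathcal H$ in every game. This does not follow from the folk theorem. If a team has a binary signal and two members with at least two actions each, pairwise full rank fails for those members at every profile.

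KO construct payments under $\Pi'$ by applying the matrix $\Phi$. Under our hypothesis no such matrix need exist, so we obtain the payments by separation. Case (b) of the next lemma is used in Section 5.

**Lemma 2.** *Fix a state $s$, a mixed profile $\alpha$ and a polyhedral convex cone $K\subseteq\mathbb R^N$. Suppose that either*

*(a) $K=\{z:\lambda\cdot z\le0\}$ for some $\lambda\ne0$, and $\Pi$ is an incentive garbling of $\Pi'$ at $s$; or*

*(b) $\Pi$ is a local weighted garbling of $\Pi'$ at $s$.*

*Then for every $z:\Omega\to K$ there is $z':\Omega'\to K$ such that*
$$p'_s(a_i,\alpha_{-i})\cdot z'_i\ \le\ p_s(a_i,\alpha_{-i})\cdot z_i\qquad\text{for all }i,\ a_i,\tag{5}$$
*with equality whenever $\alpha_i(a_i)>0$.*

*Proof.* We omit the subscript $s$. Consider all vectors
$$\big(p'(a_i,\alpha_{-i})\cdot z'_i+d_i(a_i)\big)_{i,a_i},$$
where $z'$ takes values in $K$, and $d_i\ge0$ vanishes on the support of $\alpha_i$. They form a polyhedral cone. We must show that it contains $(p(a_i,\alpha_{-i})\cdot z_i)_{i,a_i}$.

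Suppose it does not. Separation gives vectors $\mu_i\in\mathbb R^{A_i}$, nonnegative off the support of $\alpha_i$, such that
$$\sum_i\xi_i\,p'(\mu_i,\alpha_{-i})\ge0\quad\text{for all }\xi\in K,\qquad\text{and}\qquad\sum_ip(\mu_i,\alpha_{-i})\cdot z_i<0.\tag{6}$$
We will show that
$$\sum_i\xi_i\,p(\mu_i,\alpha_{-i})\ge0\quad\text{for all }\xi\in K.\tag{7}$$
Taking entry $\omega$ of (7) with $\xi=z(\omega)$, and summing over $\omega$, then contradicts (6).

We use one observation. Suppose $\nu_i$ has mass $\kappa$, and its entries off the support of $\alpha_i$ are all nonnegative or all nonpositive. Then
$$\nu_i=\kappa\alpha_i+c_i(\beta_i-\alpha_i)\quad\text{for some }\beta_i\in\Delta(A_i)\text{ and }c_i\ne0.\tag{8}$$
Indeed, $\beta_i=\alpha_i+(\nu_i-\kappa\alpha_i)/c_i$ is a mixed action when $c_i$ has the appropriate sign and $|c_i|$ is large.

In case (b), (8) expresses each $\mu_i$ as a linear combination of $\alpha_i$ and some $\beta_i$. So (7) follows from (6) and Lemma 1.

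In case (a), the first part of (6) means that there is a vector $r'\ge0$ with $p'(\mu_i,\alpha_{-i})=-\lambda_ir'$ for all $i$. If $\lambda_i=0$, then (D) gives $p(\mu_i,\alpha_{-i})=0$. If $\lambda_i\ne0$, put $\nu_i=-\mu_i/\lambda_i$. Then $p'(\nu_i,\alpha_{-i})=r'$, so $p(\nu_i,\alpha_{-i})\ge0$ by (D).

All these $\nu_i$ have the same mass $\kappa$. By (8),
$$c_i\big[p'(\beta_i,\alpha_{-i})-p'(\alpha)\big]=r'-\kappa p'(\alpha),$$
and the right side does not depend on $i$. By (A), $c_i[p(\beta_i,\alpha_{-i})-p(\alpha)]$ does not depend on $i$ either. Hence the vectors $p(\nu_i,\alpha_{-i})$ all equal one vector $r\ge0$. The sum in (7) is then $-(\lambda\cdot\xi)r\ge0$. ∎

*Proof of Theorem 2(i).* Let $v$ and $(\sigma_s,x_s)_s$ be feasible in direction $\lambda$ under $\Pi$. Following KO, let $l_s(t)=x_s(t,y^*)$, where $y^*$ maximizes $\lambda\cdot x_s(t,y)$. The remainder $z_s(t,y)=x_s(t,y)-l_s(t)$ satisfies $\lambda\cdot z_s\le0$.

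Apply Lemma 2(a) to $z_s$ and the marginal of $\sigma_s$, and put $x'_s(t,y')=l_s(t)+z'_s(t,y')$. The distribution of $t$ is the same under both structures. So (5) implies that $(\sigma_s,x'_s)$ enforces $v$ under $\Pi'$. Since $\lambda\cdot x'_s(t,y')\le\lambda\cdot l_s(t)$, constraint (3) is preserved.

Thus $k(\lambda;\Pi)\le k(\lambda;\Pi')$ for all $\lambda$, and $\mathcal H(\Pi)\subseteq\mathcal H(\Pi')$. In particular, full dimensionality under $\Pi$ implies full dimensionality under $\Pi'$. Theorem 1 gives the remaining claims. ∎

Part (ii) is proved in Appendix A.2. A failure of (D) or (A) yields a particular mixed profile that is cheaper to enforce under $\Pi$. The difficulty is that under $\Pi'$ the players could switch to a nearby profile that is monitored better. We prevent this by letting each player bet on a neighbor's action. Bets are unmonitored, so they must be myopically optimal. Any departure from the intended mixture makes betting profitable, and all players then bet.

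## 5 Monotonicity without Full Dimensionality

### 5.1 Action-Independent Transitions

**Theorem 3.** *Suppose that $q(\cdot|s,a)$ does not depend on $a$.*

*(i) For every game, monitoring structure and state, the limit $E(s;\Pi)=\lim_{\delta\to1}E^\delta(s;\Pi)$ exists.*

*(ii) $E(s;\Pi)\subseteq E(s;\Pi')$ holds for every game and every state $s$ if and only if $\Pi$ is a local weighted garbling of $\Pi'$ at every recurrent state.*

*Proof.* See Appendices A.3 and A.4. ∎

With action-independent transitions, KO's state-by-state conclusion therefore holds without either of their regularity assumptions. The limit sets may have any dimension and may differ across initial states.

The order is stronger than in Theorem 2 for the following reason. When the payoff set has empty interior, payments must stay in the subspace parallel to it. This can tie the payments of all players together, so their deviations must be compared jointly.

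### 5.2 Action-Dependent Transitions

**Proposition 2.** *There is a two-player game without side decisions and with an irreducible transition law, and there are structures $\Pi$ and $\Pi'$, such that $\Pi$ is a weighted garbling of $\Pi'$ at every state and, for every $s$,*
$$\lim_{\delta\to1}E^\delta(s;\Pi)=\{0\}\times[0,1],\qquad\lim_{\delta\to1}E^\delta(s;\Pi')=\{(0,0)\}.$$

*Proof.* Let $S=\{0,1\}$. Player 1 chooses effort $e\in\{0,1\}$. Player 2 chooses $(\tau,d)\in\{0,1\}^2$. The next state is 1 with probability $(1+d)/3$. Payoffs are
$$u_1=\tau-e+6s-2(1+d),\qquad u_2=e-\tau(1-e).$$
Under $\Pi$, the signal is $e$. Under $\Pi'$, it is $e$ with probability $1/3$ and blank otherwise, independently of the next state. Placing weight 3 on nonblank signals and weight 0 on the blank shows that $\Pi$ is a weighted garbling of $\Pi'$.

The expectation of $6s_{n+1}$ equals that of $2(1+d_n)$. So under any strategies, player 1's *total* discounted payoff from state $s$ is
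$$\sum_{n\ge0}\delta^n\mathbb E[\tau_n-e_n]+6s-(1-\delta)\sum_{n\ge0}\delta^n\mathbb E[2(1+d_n)].\tag{9}$$
The choice of $\tau$ affects neither the signal nor the state. In a PPE, $\tau=1$ is therefore played only at histories where $e=1$ has probability one, so the first sum in (9) is at most zero. Player 1 can make it nonnegative by always choosing $e=0$. Hence, under either structure, her total PPE payoff lies in $[6s-4,6s-2]$, and her average payoff tends to zero. Player 2's average PPE payoff lies in $[0,1]$.

Under $\Pi'$, choosing $e=0$ rather than $e=1$ gains 1 now. It leaves the distribution of the next state unchanged, so it loses at most $2\delta/3$ later. Thus $e=\tau=0$ at every history, and player 2 receives zero.

Under $\Pi$, let the players choose $(e,\tau,d)=(1,1,0)$ until $e=0$ is observed, and $(0,0,1)$ forever after. Player 2 always plays a best reply. By (9), shirking gains 1 and loses $2\delta$, so this is a PPE for $\delta\ge1/2$. Preceding it by $n$ unconditional periods of $(0,0,0)$ gives a PPE in which player 2 receives $\delta^n$. These numbers become dense in $[0,1]$ as $\delta\to1$. ∎

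Weighted garbling works by offsetting rare signals with large payments. Here player 1's total continuation payoff at a given state can vary by at most 2, however patient she is, so large payments are unavailable.

## 6 Conclusion

For full-dimensional games in which every state is recurrent, patient players value two features of monitoring: the detection of each player's deviations, and the ability to tell two players' deviations apart. For action-independent transitions and games of any dimension, the exact comparison is local weighted garbling at the recurrent states.

Two questions remain open. We do not characterize the comparison that arises when side decisions are excluded and only payoffs vary. Our conditions remain sufficient there, but we do not claim that they are necessary. We also do not determine which conditions are necessary at transient states when transitions depend on actions.

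## Appendix: Omitted Proofs

### A.1 Test Games

Both converses use the following construction. Its ingredients are a state $s^*$, a mixed profile $\alpha^*$, an outcome $\omega^*\in\Omega$ and a vector $\zeta\in\mathbb R^N$. Let $\alpha^s=\alpha^*$ for $s=s^*$, and let $\alpha^s$ be uniform otherwise. Player indices are taken modulo $N$.

Player $i$'s side decision is either a *proposal* $m\in\{0,1\}$ or a *bet* $(\hat a,e)\in A_{i+1}\times\{0,1\}$. Her payoff at state $s$ is
$$u_i=\psi_i-\chi_i+g_i+h_i,$$
where:

- $\psi_i=\mathbf 1\{a_{i+1}=\hat a\}-\alpha^s_{i+1}(\hat a)$ if $b_i$ is the bet $(\hat a,e)$, and $\psi_i=0$ otherwise.
- $\chi_i=1$ if $b_i$ is a proposal and $b_{i+1}\ne b_i$, and $\chi_i=0$ otherwise.
- $g_i=\zeta_i\big[m-\mathbf 1\{s=s^*\}\,p_{s^*}(\omega^*|a_i,\alpha^*_{-i})\big]$ if $b_{i+1}$ is the proposal $m$, and $g_i=0$ otherwise.
- $h_i$ is specified later. It does not depend on $b_i$, and it vanishes when all players other than $i$ make proposals.

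Let $\sigma^{s,m}$ be the profile in which the players choose $\alpha^s$ and all propose $m$.

**Lemma 3.**

*(i) Under any monitoring structure, if $(\sigma,x)$ enforces some vector at $s$, then either all players bet with probability one, or $\sigma=\sigma^{s,m}$ for some $m$.*

*(ii) Under $\Pi$, the zero vector is enforced at each $s\ne s^*$ by $(\sigma^{s,0},0)$. For each $m\in\{0,1\}$, it is enforced at $s^*$ by $(\sigma^{s^*,m},x^m)$, where $x^m(\omega)=(\mathbf 1\{\omega=\omega^*\}-m)\,\zeta$.*

*Proof.* (i) The decision $b_i$ does not affect the outcome, and it enters $u_i$ only through $\psi_i-\chi_i$. Every side decision that $i$ uses must therefore maximize the expectation of $\psi_i-\chi_i$.

Let $\alpha$ be the marginal of $\sigma$. A bet on $\hat a$ yields $\alpha_{i+1}(\hat a)-\alpha^s_{i+1}(\hat a)$. These numbers sum to zero over $\hat a$. So the best bet yields at least zero, with equality only if $\alpha_{i+1}=\alpha^s_{i+1}$. The proposal $m$ yields $-\Pr(b_{i+1}\ne m)$.

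Hence, if $i$ proposes $m$ with positive probability, then $i+1$ proposes $m$ with probability one and $\alpha_{i+1}=\alpha^s_{i+1}$. Going around the cycle of players gives $\sigma=\sigma^{s,m}$.

(ii) Against the stated profiles, $h_i=0$, and $g_i$ plus the expected payment is zero for every $a_i$. The expectation of $\psi_i-\chi_i$ is zero for the prescribed proposal and for every bet. It is $-1$ for the other proposal. ∎

### A.2 Proof of Theorem 2(ii)

Let incentive garbling fail at the recurrent state $s^*$.

**Step 1: Choosing the ingredients.** We find $\alpha^*$, $\omega^*$, $\zeta$, a distribution $r'\in\Delta(\Omega')$, a nonzero $\lambda\in\{-1,0,1\}^N$ with support $J$, and vectors $\nu_i$ of mass one for $i\in J$, such that
$$p'_{s^*}(\nu_i,\alpha^*_{-i})=r'\quad\text{and}\quad\lambda_i\nu_i\le0\text{ off the support of }\alpha_i^*\qquad(i\in J),\tag{10}$$
$$\lambda\cdot\zeta\le0\quad\text{and}\quad\sum_{i\in J}\lambda_i\zeta_i\,p_{s^*}(\omega^*|\nu_i,\alpha^*_{-i})=1.\tag{11}$$
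We set $\zeta_i=0$ for $i\notin J$.

Suppose (D) fails for player $i$ at $\alpha^*_{-i}$. Lemma 1 gives $\nu_i$ of mass one with $r'=p'_{s^*}(\nu_i,\alpha^*_{-i})\ge0$ and $D=p_{s^*}(\omega^*|\nu_i,\alpha^*_{-i})<0$ for some $\omega^*$. Take $\alpha_i^*$ uniform, $J=\{i\}$, $\lambda_i=1$ and $\zeta_i=1/D$.

Suppose instead that (A) fails for $\alpha^*,\beta_i,\beta_j,c$. Put $J=\{i,j\}$, $\nu_i=\beta_i$ and $\nu_j=\alpha^*_j+c(\beta_j-\alpha_j^*)$. Both vectors induce the same distribution $r'$ under $p'_{s^*}$. For some $\omega^*$,
$$D=p_{s^*}(\omega^*|\nu_i,\alpha^*_{-i})-p_{s^*}(\omega^*|\nu_j,\alpha^*_{-j})\ne0.$$
Take $\lambda_i=-1$. Take $\lambda_j=-1$ if $c\ge0$, and $\lambda_j=1$ if $c<0$. Finally, take $\zeta_i=\lambda_i/D$ and $\zeta_j=-\lambda_j/D$.

In both cases (10) and (11) hold.

**Step 2: Full dimensionality.** In the test game, let $h_i=e-3\lambda_i$ if $b_{i+1}$ is a bet $(\hat a,e)$, and $h_i=0$ otherwise.

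At any state $s$, playing $\alpha^s$ together with any fixed bets is a stage Nash equilibrium. By varying the bits $e$, we obtain every vertex of the cube $-3\lambda+[0,1]^N$ as a stage Nash payoff at all states. Each vertex is enforced with zero payments. So the cube lies in both $\mathcal H(\Pi)$ and $\mathcal H(\Pi')$.

**Step 3: $0\in\mathcal H(\Pi)$.** Given a direction $\lambda'$, use Lemma 3(ii) with $m=0$ if $\lambda'\cdot\zeta\le0$, and with $m=1$ otherwise. Then $\lambda'\cdot x^m(\omega)\le0$ for all $\omega$, so (3) holds. Hence $k(\lambda';\Pi)\ge0$.

**Step 4: $0\notin\mathcal H(\Pi')$.** Let $v$ and $(\sigma_s,x_s)_s$ be feasible in direction $\lambda$ under $\Pi'$. Let $R$ be the recurrent class of $s^*$. Let $F\subseteq R$ consist of $s^*$ and the states at which all players bet.

Define $r_{s^*}=r'$ if the players make proposals at $s^*$. In every other case, let $r_s$ be the outcome distribution induced by $\sigma_s$. We claim that
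$$\lambda\cdot v\ \le\ -\mathbf 1\{s\in F\}+\sum_{\omega'}r_s(\omega')\,\lambda\cdot x_s(\omega')\qquad\text{for all }s\in R.\tag{12}$$
By Lemma 3(i), there are three cases.

- *All players bet.* Then $u_i=\psi_i+e-3\lambda_i$ with $|\psi_i+e|\le2$. So $\lambda\cdot u\le-1$, which gives (12).
- *All propose $m$, and $s\ne s^*$.* Then $\lambda\cdot u=m\,\lambda\cdot\zeta\le0$, which gives (12).
- *All propose $m$, and $s=s^*$.* By (1),
$$v_i\ge m\zeta_i-\zeta_i\,p_{s^*}(\omega^*|a_i,\alpha^*_{-i})+p'_{s^*}(a_i,\alpha^*_{-i})\cdot x_{s^*,i},$$
with equality on the support of $\alpha_i^*$. Multiply by $\lambda_i\nu_i(a_i)$, which is nonpositive off that support. Summing over $a_i$ and $i\in J$, and using (10) and (11), gives (12).

Each $r_s$ is a linear combination of the distributions $p'_s(a)$, so it is concentrated on $R\times Y'$. Its state marginal is row $s$ of a transition matrix $\hat Q$ on $R$. Let $\hat\pi$ be an invariant distribution of $\hat Q$.

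The flow $\hat\pi_s\hat Q(s,t)$ is a circulation, hence a nonnegative combination of simple cycles, including loops. Therefore (3) implies
$$\sum_{s,t}\hat\pi_s\hat Q(s,t)\max_{y'}\lambda\cdot x_s(t,y')\le0.$$
Averaging (12) with weights $\hat\pi$ now gives $\lambda\cdot v\le-\hat\pi(F)$.

It remains to bound $\hat\pi(F)$ uniformly. There is $\eta>0$, depending only on $q$, such that under uniform play, from any state in $R$, the chain visits $s^*$ at one of the times $0,\dots,|S|-1$ with probability at least $\eta$. Outside $F$, the matrix $\hat Q$ agrees with the uniform chain. So the chain $\hat Q$ visits $F$ at one of those times with probability at least $\eta$. Stationarity gives $|S|\,\hat\pi(F)\ge\eta$.

Thus $k(\lambda;\Pi')\le-\eta/|S|<0$. By Steps 2–4 and Theorem 1, (4) fails. ∎

### A.3 Proof of Theorem 3: Convergence and Sufficiency

Let $Q$ be the transition matrix, and let $R$ be a recurrent class with invariant distribution $\pi$. For a family of vectors $v=(v_s)_{s\in R}$, write $\pi v=\sum_s\pi_sv_s$ and $Q^nv(s)=\sum_tQ^n(s,t)v_t$. Play that starts in $R$ stays there. After an impossible exit from $R$, we prescribe stage Nash equilibria and zero payments.

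Let $C\subset\mathbb R^N$ be nonempty, compact and convex, and let $L=\operatorname{span}(C-C)$. We call $C$ *certified on $R$* if there is a family $(\bar v_s)_{s\in R}$ with $\pi\bar v\in C$ and the following property. For each $\lambda\in L$ there is a *plan* $(v_s,\sigma_s,x_s)_{s\in R}$ such that:

- $(\sigma_s,x_s)$ enforces $v_s$ at $s$, and $v_s\in\bar v_s+L$;
- $x_s$ takes values in the cone $\{z\in L:\lambda\cdot z\le0\}$;
- $\lambda\cdot\pi v\ge\max_{z\in C}\lambda\cdot z$.

**Lemma 4.** *Fix a game and a monitoring structure.*

*(i) For every $\delta$, the set $C^\delta_R=\sum_{s\in R}\pi_s\operatorname{co}E^\delta(s)$ is certified on $R$.*

*(ii) If $C$ is certified on $R$, then $\operatorname{dist}(z,E^\delta(s))\to0$ as $\delta\to1$, for all $z\in C$ and $s\in R$.*

*Proof.* (i) Since $\pi_s>0$, the subspace $L$ contains $E^\delta(s)-E^\delta(s)$ for every $s\in R$. Choose $\bar w_s\in E^\delta(s)$ and put
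$$\bar v_s=\frac{\bar w_s-\delta Q\bar w(s)}{1-\delta}.$$
Then $\pi\bar v=\pi\bar w\in C_R^\delta$.

Given $\lambda\in L$, let $\hat w_s$ maximize $\lambda\cdot w$ over $E^\delta(s)$. Take a PPE with payoff $\hat w_s$, first-period play $\sigma_s$ and continuation payoffs $w_s(t,y)\in E^\delta(t)$. Put
$$x_s(t,y)=\frac{\delta}{1-\delta}\big(w_s(t,y)-\hat w_t\big),\qquad v_s=\frac{\hat w_s-\delta Q\hat w(s)}{1-\delta}.$$
The expectation of $\hat w_t$ does not depend on actions, so $(\sigma_s,x_s)$ enforces $v_s$. By construction, $x_s$ takes values in $L$, $\lambda\cdot x_s\le0$, and $v_s\in\bar v_s+L$. Finally, $\pi v=\pi\hat w$ maximizes $\lambda\cdot z$ over $C_R^\delta$.

(ii) Subtract $\bar v_s$ from the stage payoffs at each $s\in R$. Because transitions are action-independent, this leaves the equilibria unchanged. It translates $E^\delta(s)$ by minus the vector $(1-\delta)\sum_n\delta^nQ^n\bar v(s)$, which converges to $\pi\bar v$. We may therefore assume that $\bar v=0$ and $0\in C\subseteq L$.

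If $L=\{0\}$, the plan for $\lambda=0$ consists of stage Nash equilibria with payoff zero, and we are done. Otherwise, let $z^0$ be in the relative interior of $C$. Choose $\rho>0$ so that the closed ball in $L$ with center $z^0$ and radius $5\rho$ lies in $C$. Let $W$ be the concentric closed ball in $L$ of radius $\rho$. Since the relative interior is dense in $C$, it suffices to show that $W\subseteq E^\delta(s)$ for all $s\in R$ and all $\delta$ close to one.

By continuity and compactness of the unit sphere of $L$, there are finitely many plans such that each unit vector $\lambda\in L$ has one among them with
$$\lambda\cdot x_s(\omega)\le\rho\quad\text{for all }s,\omega,\qquad\lambda\cdot(\pi v-z^0)\ge4\rho.\tag{13}$$
Choose $T$ so that $\big\|\frac1T\sum_{n<T}Q^nv(s)-\pi v\big\|\le\rho$ for all these plans and all $s\in R$.

Take $z\in W$ and an initial state $s\in R$. Write $z=z^0+\theta\lambda$ with $\lambda\in L$ a unit vector and $0\le\theta\le\rho$, and take a plan satisfying (13). In periods $n=0,\dots,T-1$, the players choose $\sigma_{s_n}$. After outcomes $\omega_0,\dots,\omega_{T-1}$, they are promised
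$$w=z+(1-\delta)D_\delta,\qquad D_\delta=\delta^{-T}\sum_{n<T}\delta^n\big[z-Q^nv(s)+x_{s_n}(\omega_n)\big]\in L.$$

The payoff from this block, including the promise, is the expectation of
$$z+(1-\delta)\sum_{n<T}\delta^n\big[u(a_n,b_n,s_n)+x_{s_n}(\omega_n)-Q^nv(s)\big].$$
By (1), each bracket has mean zero under the plan, so the payoff is $z$. A one-period deviation cannot raise the deviator's expected current bracket. It does not affect later brackets, because the states are exogenous and the plan depends only on the state. So no such deviation is profitable.

We now check that $w\in W$. At $\delta=1$, (13) and the choice of $T$ give
$$\lambda\cdot D_1\le T(\rho-4\rho+\rho+\rho)=-T\rho.$$
Hence there is a constant $M$ such that, for $\delta$ close to one, $\|D_\delta\|\le M$ and $\lambda\cdot D_\delta\le-T\rho/2$. These bounds are uniform in $z$, $s$, $\lambda$ and the outcomes.

If $\theta\le\rho/2$, then $w\in W$ once $(1-\delta)M\le\rho/2$. If $\theta>\rho/2$, then
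$$\|w-z^0\|^2\le\rho^2-(1-\delta)T\rho^2/2+(1-\delta)^2M^2,$$
which is at most $\rho^2$ for $\delta$ close to one.

We can thus repeat the construction from $w$, block after block. Promises stay bounded, so they equal the actual continuation payoffs. By the one-shot deviation principle, the resulting profile is a PPE with payoff $z$. ∎

*Proof of Theorem 3(i).* Let $\mathcal C_R$ be the closure of $\bigcup_{\delta\in[0,1)}C_R^\delta$. Let $P_s(R)$ be the probability that the chain started at $s$ is absorbed in $R$. We show that
$$\lim_{\delta\to1}E^\delta(s)=\sum_RP_s(R)\,\mathcal C_R.\tag{14}$$

First take points $z_R\in\mathcal C_R$. By Lemma 4, at each state of $R$ there are PPE payoffs converging to $z_R$. Starting from $s$, let the players choose stage Nash equilibria until a recurrent class is reached, and then switch to the corresponding PPE. This is a PPE, because earlier actions affect neither the states nor the continuation. Its payoff converges to $\sum_RP_s(R)z_R$.

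Conversely, let $\bar u$ bound the norm of the stage payoffs. Any $v\in E^\delta(s)$ is within $2\bar u(1-\delta^n)$ of its expected continuation payoff after $n$ periods. That expectation lies in $\sum_tQ^n(s,t)\operatorname{co}E^\delta(t)$. Averaging over $n<T$ shows that $v$ is within $2\bar u(1-\delta^T)$ of
$$\sum_t\Big(\frac1T\sum_{n<T}Q^n(s,t)\Big)\operatorname{co}E^\delta(t).$$
As $T\to\infty$, the coefficient of $t$ tends to $P_s(R)\pi_t$ for $t\in R$, and to zero for transient $t$. Letting $\delta\to1$ and then $T\to\infty$, we find that the distance from $v$ to the right side of (14) vanishes uniformly in $v$. The right side is compact, so (14) follows. ∎

*Proof of sufficiency in Theorem 3(ii).* By Lemma 4(i), $C_R^\delta(\Pi)$ is certified under $\Pi$. Apply Lemma 2(b) to each plan, with $K=\{z\in L:\lambda\cdot z\le0\}$. This shows that the same set is certified under $\Pi'$.

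By Lemma 4(ii) and (14), it lies in $E(s;\Pi')=\mathcal C_R(\Pi')$ for $s\in R$. Hence $\mathcal C_R(\Pi)\subseteq\mathcal C_R(\Pi')$ for every $R$. Formula (14) gives the inclusion at every state. ∎

### A.4 Proof of Theorem 3: Necessity

Let local weighted garbling fail at a state $s^*$ in a recurrent class $R$. By Lemma 1, there are $\alpha^*$, mixed actions $\beta_1,\dots,\beta_N$, and coefficients $c_0,\dots,c_N$ summing to one such that
$$r'=c_0\,p'_{s^*}(\alpha^*)+\sum_ic_i\,p'_{s^*}(\beta_i,\alpha^*_{-i})\ \ge\ 0,$$
while the same combination for $p_{s^*}$ has a negative entry. Write this entry as $-1/M$, with $M>0$, and let $\omega^*$ be its outcome. The vector $r'$ is a distribution with state marginal $Q(s^*,\cdot)$.

Choose $\lambda_i\in\{-1,1\}$ with $\lambda_ic_i\le0$. Consider the test game with $\zeta=-M\lambda$ and
$$h_i=\lambda_i\sum_{j\ne i}\lambda_j\psi_j-(N+1)\lambda_i\,\mathbf 1\{b_{i+1}\text{ is a bet}\}.$$

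When all players bet, $u=\big(\sum_j\lambda_j\psi_j-N-1\big)\lambda$. This is a multiple of $\lambda$ with coefficient at most $-1$. Under $\sigma^{s,m}$, the expected stage payoff is
$$M\big[\mathbf 1\{s=s^*\}\,p_{s^*}(\omega^*|\alpha^*)-m\big]\lambda.$$
Play at every history of a PPE satisfies Lemma 3(i). So under either structure, every PPE payoff has the form $\theta\lambda$ with $\theta\in\mathbb R$.

**Under $\Pi$.** We claim that the segment $C=\{\theta\lambda:-(N+1)\le\theta\le0\}$ is certified on $R$, with $\bar v=0$.

For nonnegative multiples of $\lambda$, use Lemma 3(ii) with $m=0$. For negative multiples, let each player $i$ choose $\alpha_i^s$ and, independently, a uniformly random bet. Every $\psi_j$ then has mean zero, even after a unilateral deviation. So this profile is a stage Nash equilibrium with payoff $-(N+1)\lambda$, and it is enforced with zero payments.

By Lemma 4(ii), $0\in E(s^*;\Pi)$.

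**Under $\Pi'$.** Let $\bar\theta(s)$ be the largest $\theta$ with $\theta\lambda\in E^\delta(s;\Pi')$. We claim that
$$\bar\theta(s)\ \le\ -(1-\delta)\mathbf 1\{s=s^*\}+\delta\sum_tQ(s,t)\bar\theta(t).\tag{15}$$
Take a PPE attaining $\bar\theta(s)$. If $s\ne s^*$, or if all players bet in the first period, (15) follows from the stage payoffs computed above.

Otherwise $s=s^*$ and first-period play is $\sigma^{s^*,m}$. Write the continuation payoffs as $\theta(\omega')\lambda$, and define
$$V(\alpha)=(1-\delta)M\big[p_{s^*}(\omega^*|\alpha)-m\big]+\delta\sum_{\omega'}p'_{s^*}(\omega'|\alpha)\,\theta(\omega').$$
Then $\bar\theta(s^*)=V(\alpha^*)$. If player $i$ deviates to $\beta_i$ while still proposing $m$, she receives $\lambda_iV(\beta_i,\alpha^*_{-i})$. Her incentive constraint and $\lambda_ic_i\le0$ give
$$c_i\big[V(\beta_i,\alpha^*_{-i})-V(\alpha^*)\big]\ge0.$$
Since the coefficients sum to one,
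$$\bar\theta(s^*)\le c_0V(\alpha^*)+\sum_ic_iV(\beta_i,\alpha^*_{-i})=(1-\delta)(-1-Mm)+\delta\sum_{\omega'}r'(\omega')\theta(\omega').$$
This implies (15), because $r'$ is a distribution with state marginal $Q(s^*,\cdot)$.

Iterating (15) yields
$$\bar\theta(s^*)\le-(1-\delta)\sum_{n\ge0}\delta^nQ^n(s^*,s^*).$$
The right side converges to $-\pi_{s^*}<0$. Hence $0\notin E(s^*;\Pi')$, and the inclusion fails at $s^*$. ∎
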